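# The price of endpoint updates in model-based clock synchronization on a line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the clock model of Freris, Borkar and Kumar, log-skews are independent Ornstein–Uhlenbeck processes whose differences are measured in Gaussian noise. Their distributed filter keeps one estimate per node and corrects only the endpoints of a measured link. We ask how far it can be improved by changing its gains. We consider $n$ identical clocks and a reference on a line, with even and odd links measured in alternate slots of length $h$. The criterion is the largest error variance over nodes and times, in units of order $\sqrt h$.

For a network scale $N$ of order $\min(n,h^{-1/2})$, the centralized Kalman filter has variance $\Theta(\log N)$. We prove that all nonnegative, data-independent gains, however they vary over nodes and time, give variance $\Omega(\log^3N/(\log\log N)^4)$. We construct periodic nonnegative gains that attain $O(\log^3N)$, so the exponent 3 is sharp. The original gains give $\Omega(\sqrt N)$ on sufficiently long lines.

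## I. Introduction

Wireless sensors need a common time in order to fuse data and share a channel. Because their oscillators drift, the speed of each clock, called its *skew*, must be tracked continually from noisy comparisons between neighbors.

Freris, Borkar and Kumar [1] formulated this task as linear filtering and observed that the optimal filter is centralized: one measurement may change every estimate in the network. Their model-based clock synchronization protocol (MBCSP) therefore makes two simplifications. It corrects only the endpoints of the measured link, and it chooses their gains to minimize the variance immediately after the measurement. In their simulations, which include a line of ten clocks, the loss is small. We study what each simplification costs when the network is large and measurements are frequent.

### A. Problem setup

We keep the clock model, the measurement model and the form of the update in [1, Sec. VII-B], and optimize the gains. They may depend on the node, the slot and all parameters, and may be computed centrally in advance. As in [1], they do not depend on the measured values. The network is a line of identical clocks with the reference at one end, and its even and odd links are measured alternately. A filter is judged by its worst node at its worst time.

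### B. Main Results

The table lists our bounds, with $N$ and the unit of variance $\theta\sigma^2$ defined in Section III.

| Filter | Worst-case variance | Result |
|---|---|---|
| Any endpoint filter with nonnegative gains | $\Omega(\log^3N/(\log\log N)^4)$ | Theorem 2 |
| Explicit periodic gains in $[0,1]$ | $O(\log^3N)$ | Theorem 7 |
| Centralized Kalman filter | $\Theta(\log N)$ | Theorem 9 |
| MBCSP gains, on a long line | $\Omega(\sqrt N)$ | Theorem 10 |

The first two rows are the main contribution. They show that the best endpoint filter with nonnegative gains loses a factor $(\log N)^{2+o(1)}$ to the Kalman filter. The polynomial loss of MBCSP is therefore due to its gain selection, and can be removed without extra estimates or messages. The lower bound does not cover gains of arbitrary sign.

## II. Related Literature

For constant unknowns, Karp et al. [2] identified the variance of the best linear estimate with an effective resistance, and Barooah and Hespanha [3] derived scaling laws. Lemma 1 is a space-time form of this analogy. Feinerman and Korman [4] studied the optimality of weighted averaging for constant offsets under independent meeting patterns. For dynamic states, Viegas et al. [5] designed sparse Kalman gains by one-step and finite-horizon optimization.

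The closest scaling results concern the coherence of formations. Bamieh et al. [6] proved polynomial growth of the variance in one dimension for static, spatially invariant local feedback with bounded effort. Tegling et al. [7] treated classes of time-invariant dynamic feedback. Lin, Fardad and Jovanović [8] let static gains vary along the line. For a different cost, they reported growth $\sqrt n$ with symmetric gains and $n^{1/4}$ with nonsymmetric gains. These results do not constrain time-varying gains. We know of no earlier bound separating time-varying endpoint filters from the Kalman filter by an unbounded factor.

Our proofs concern random walks whose independent copies rarely meet, a theme of [9] and [10]. We borrow several tools:

- Lemma 4 and Theorem 9 use classical extremal-length and flow arguments for planar networks [11].
- Lemma 5 uses the forward–backward martingale method of Lyons and Zheng [12]; see [13] for discrete time.
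- Restarting a chain at every scale and adding the costs is suggested by Markov convexity [14].
- The construction is similar in spirit to the nested stirring of Armstrong and Vicol [15].

## III. Filter Model

The nodes are $0,\dots,n$ and the links are $(x,x+1)$. The log-skews satisfy $X_0\equiv0$ and
$$dX_i=-\alpha X_i\,dt+\epsilon\,dW_i,\qquad X_i(0)=0,\qquad 1\le i\le n,$$
with independent Brownian motions $W_i$. Slot $t=1,2,\dots$ occurs at time $th$. In it, every link with $x\equiv t\pmod 2$ yields $y=X_{x+1}-X_x+v$, with independent noises $v\sim\mathcal N(0,\sigma^2)$.

**Definition 1 (Endpoint filter).** The estimates start at zero and obey $d\hat X=-\alpha\hat X\,dt$ between slots. At a measured link, with innovation $z=y-\hat X_{x+1}+\hat X_x$,
$$\hat X_x\leftarrow\hat X_x-g_x(t)z,\qquad \hat X_{x+1}\leftarrow\hat X_{x+1}+g_{x+1}(t)z .$$
The *gains* $g_x(t)$ are deterministic. They vanish at node 0 and at nodes with no measured link.

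If $(i,j)$ is measured, the error $e=X-\hat X$ changes by
$$e_i\leftarrow(1-g_i)e_i+g_ie_j\pm g_iv. \tag{1}$$
Thus a nonnegative gain moves a node toward the value that its neighbor suggests. With $P$ the error covariance, MBCSP uses
$$g_i=\frac{P_{ii}-P_{ij}}{P_{ii}+P_{jj}-2P_{ij}+\sigma^2}. \tag{2}$$

Let $D$ be the supremum of $P_{ii}$ over all nodes and times. Put
$$\rho=e^{-\alpha h},\quad q=\frac{\epsilon^2(1-\rho^2)}{2\alpha},\quad \theta=\frac{\sqrt q}{\sigma},\quad r=\lceil1/\theta\rceil,\quad N=\min(n,\lfloor1/\theta\rfloor),\quad L=\log N.$$
Throughout, $\alpha,\epsilon,\sigma>0$ are fixed and **$N$ is sufficiently large** in terms of them. In particular, $\theta^2\asymp h$. Positive constants $c,C$ depend only on these three parameters. Unmarked norms are Euclidean.

Consider a linear estimate of $X_i$ just after slot $t$, and count slots backward by $s=0,1,\dots$. Write $-\rho^sJ_s(x,x+1)$ for the coefficient of the measurement on $(x,x+1)$ in slot $t-s$. Let $p_0$ be the unit mass at $i$. Obtain $p_{s+1}$ from $p_s$ by transferring the amount $J_s(x,x+1)$ from $x$ to $x+1$ on each measured link.

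**Lemma 1 (Variance as flow energy).** *The error variance of the estimate is*
$$\theta\sigma^2\sum_{s=0}^{t-1}\rho^{2s}\Big(\theta\sum_{x\ne0}p_{s+1}(x)^2+\theta^{-1}\|J_s\|^2\Big). \tag{3}$$
*For an endpoint filter with gains in $[0,1]$, $p_s$ is the law of a Markov chain $Z_s$, and $J_s$ is its net probability flow. The chain starts at $i$ and, when at $x$, crosses the measured link with probability $g_x(t-s)$.*

*Proof.* At slot times, $X(t)=\rho X(t-1)+\xi(t)$, where the $\xi_x(t)$, $x\neq0$, are independent with variance $q$. Repeated substitution shows that the error is $\sum_s\rho^s\big(p_{s+1}\cdot\xi(t-s)+J_s\cdot v(t-s)\big)$. This gives (3). Iterating (1) gives the same expansion with $J_s(x,x+1)=g_xp_s(x)-g_{x+1}p_s(x+1)$. ∎

We call $Z$ the *backward walk*, and the bracket in (3) the *energy* of slot $s$. Between slots a variance rises by at most $q=\theta^2\sigma^2$, so for upper bounds on $D$ it suffices to bound (3).

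*Remark 1.* The Kalman filter may choose a separate flow for each node and time. An endpoint filter must use one Markov chain for all of them. This is the source of the gap.

## IV. A Lower Bound for All Nonnegative Gains

**Theorem 2 (Price of endpoint updates).** *Every endpoint filter with nonnegative gains satisfies*
$$D\ge c\,\theta\sigma^2\,\frac{\log^3N}{(\log\log N)^4}.$$

The idea is as follows. A walk of age $R$ can be restarted at its current position, and the restarted walk must also spread quickly. The walk therefore forgets its position on every time scale $w<R$. On a line, this requires squeezing a substantial mass through a narrow interval, at logarithmic cost. The sums over $w$ and $R$ supply the other two logarithms.

In this section and Appendix A we assume $D\le\theta\sigma^2L^3$, since otherwise there is nothing to prove. An interval of $\ell r$ slots has *duration* $\ell$. The intervals $[kr,(k+1)r)$ are called *rounds*. We write $H$ for entropy, $H_d$ for differential entropy, and $\mathbb I$ for mutual information.

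### A. Properties of the backward walk

The three lemmas below are proved in Appendix A.

**Lemma 3 (Bounded speed).** *Every gain is at most $1/2$, and the gains of a node over $r$ consecutive slots sum to at most $CL^3$. If $\ell\ge1$ and $0\le s'-s\le\ell r$, then, conditionally on any value of $Z_s$,*
$$\mathbb P(|Z_{s'}-Z_s|>L^4\ell)\le e^{-L^4/3},\qquad H(Z_{s'})\le\log(L^3\ell)+C.$$

Fix a backward walk. Cut $[0,1)$ into consecutive *cells* of lengths $p_s(0),\dots,p_s(n)$. For a *level* $u\in[0,1)$, let $\gamma_s(u)$ be the node whose cell contains $u$. A level moves by at most one node per slot, and the levels crossing a link $e$ have total length $|J_s(e)|$. Define a measure by
$$\mathcal E(I\times T)=\sum_{s\in T}\int_I\Big(\theta p_s(\gamma_s(u))+\theta^{-1}\sum_e|J_s(e)|\,\mathbf 1\{u\text{ crosses }e\text{ in slot }s\}\Big)du .$$
Its mass in slot $s$ is $\theta\|p_s\|^2+\theta^{-1}\|J_s\|^2$.

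Call the walk *interior* if it starts at a node $i\ge n/2$ and a slot $t\ge r\sqrt N$. For $s\le r\sqrt N$ we have $\rho^{2s}\ge1/2$, and an interior walk has $p_s(0)\le e^{-L^4/3}$ by Lemma 3. Hence (3) gives
$$\mathcal E\big([0,1)\times[0,r\sqrt N)\big)\le C\Big(1+\frac D{\theta\sigma^2}\Big)\le CL^3. \tag{4}$$

**Lemma 4 (Energy of a pinch).** *Let $T$ have duration $\ell$, let $s_0\in T$, and let $1\le b\le\ell/8$. If $|\gamma_{s_0}(u)-x_0|\le b$ for all $u$ in an interval $I$, then*
$$\mathcal E(I\times T)\ge c|I|^2\log(\ell/b).$$

**Lemma 5 (Level process).** *The walk can be realized as $Z_s=\gamma_s(U_s)$, with each $U_s$ uniform on $[0,1)$, so that the following hold.*

1. *If $s$ starts a round and $s'>s$, then $H_d(U_{s'}\mid U_s)=-\mathbb I(Z_s;Z_{s'})$.*
2. *Let $F_s$ be deterministic 1-Lipschitz functions, each varying by at most $2\delta$ on every cell of time $s$. If $T$ consists of consecutive rounds, then*
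$$\mathbb E\Big(\sum_{s\in T}\big[F_s(U_{s+1})-F_s(U_s)\big]\Big)^2\le C\delta L^3\,\mathcal E([0,1)\times T).$$

### B. The cost of forgetting

**Proposition 6 (Additivity over scales).** *Consider an interior walk. Let $R\le N^{1/4}$ be a power of two, and let $\mathcal W$ be a set of powers of two in $[N^{1/8},R)$. Suppose that any two members of $\mathcal W\cup\{R\}$ differ by a factor of at least $L^{30}$.*

*For $w\in\mathcal W$, divide $T_R=[Rr,2Rr)$ into windows $[s,s')$ of duration $w$. Let $M_w$ be the average of $\mathbb I(Z_s;Z_{s'})$ over these windows. Then*
$$\mathcal E([0,1)\times T_R)\ge\frac L{\log L}\sum_{w\in\mathcal W}\Big(c\,\frac Rw\,e^{-M_w}-\frac CL\Big).$$

*Proof.* Put $G=\lceil2\log_2(2L^{13})\rceil+2$, and let $\Lambda$ be the largest power of two with $\Lambda^G\le N^{1/8}$. Then $\log\Lambda\asymp L/\log L$, so $\Lambda$ exceeds any fixed power of $L$. For a given $w$, set
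$$\eta=w/R,\qquad \delta=L^{-8}\eta,$$
and let $\mu$ be the power of two in $[L^5\eta,2L^5\eta)$.

Divide $[0,1)$ into *strips* $A$ of length $\mu$. Let $A^*$ be the union of $A$ and its neighboring strips. A *tile* is a product $A\times W$ of a strip and a window.

For $1\le k\le G$, divide each window into *slabs* of generation $k$ and duration $w\Lambda^{-k}$. The *children* of a slab are the slabs of the next generation inside it. Let $I_k(u,s)$ be the union of the time-$s$ cells of all nodes within distance $b_k=L^4w\Lambda^{-k}$ of $\gamma_s(u)$. For a slab $T$ of generation $k$, define
$$v(A,T)=\int_A\max_{s\in T}|I_k(u,s)|\,du .$$

*Step 1: Discarding heavy tiles.* Call $A\times W$ *heavy* if $|I_1(u,s)|>\mu$ at one of its points. Apply Lemma 4 to a subinterval of $I_1(u,s)$ of length $\mu$ containing $u$. This gives $\mathcal E(A^*\times W)\ge c\mu^2$. By (4), at most $CL^3/\mu^2$ of the $1/(\eta\mu)$ tiles are heavy, a fraction of at most $C/L^2$.

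*Step 2: Locating pinches.* In each remaining tile, examine all slabs of generation 1. An examined slab $T$ is handled by the first applicable rule:

- If $v(A,T)<\delta^2$, call $(A,T)$ *quiet*.
- If some child $T'$ has $v(A,T')\ge v(A,T)/2$, call $(A,T)$ *active*.
- Otherwise, examine all children of $T$.

An examined slab of generation $k$ has $v\le2^{1-k}\mu^2$, so the procedure ends by generation $G$. It partitions the window into quiet and active slabs.

Let $(A,T)$ be active, of generation $k$, with $T'$ as above. For $u\in A$, let $I_u$ be a longest interval $I_{k+1}(u,s)$ with $s\in T'$. It lies in $A^*$ because the tile is not heavy. From these finitely many intervals, greedily select disjoint ones $I^1,I^2,\dots$ in order of decreasing length. Each $u$ lies in the threefold dilate of some $I^j$ with $|I^j|\ge|I_u|$. Thus $v(A,T')\le3\sum_j|I^j|^2$. Lemma 4, applied to each $I^j\times T$ with $b=b_{k+1}$, gives
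$$\mathcal E(A^*\times T)\ge c\,v(A,T)\log\Lambda. \tag{5}$$
For fixed $w$, the rectangles $A^*\times T$ of active pairs cover each point at most three times. By (4),
$$\sum_{\text{active}}v(A,T)\le\frac{CL^3}{\log\Lambda},\qquad \#\{\text{active pairs}\}\le\frac{CL^3}{\delta^2}. \tag{6}$$

*Step 3: Separating the scales.* Call a tile $A\times W$ of scale $w$ *blocked* if $A^*\times W$ meets the rectangle of an active pair of some scale $w'>w$. Use primes for the parameters of $w'$. One such pair blocks a region of height at most $7\mu'$ and duration at most $w'/\Lambda+2w$. The fraction of tiles blocked by scale $w'$ is therefore at most
$$\frac{CL^3}{\delta'^2}\cdot\mu'\cdot\frac{w'/\Lambda+2w}{R}\le CL^{24}\big(\Lambda^{-1}+L^{-30}\big).$$
There are at most $L$ scales.

Call a tile *good* if it is neither heavy nor blocked. At each scale, all but a fraction $C/L^2$ of the tiles are good. Let $V_w$ be the sum of $v(A,T)$ over active pairs in good tiles of scale $w$. The rectangles of such pairs at different scales are disjoint, so (5) yields
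$$\mathcal E([0,1)\times T_R)\ge c\log\Lambda\sum_wV_w. \tag{7}$$

*Step 4: Bounding displacement by pinches.* Put $F_A(u)=|A\cap[0,u]|$. Let $(A,T)$ be active, with $T=[s,s')$ of generation $k$. The events $\{U_s\le u<U_{s'}\}$ and $\{U_{s'}\le u<U_s\}$ have the same probability $\chi(u)$, since both marginals are uniform.

Write $x=\gamma_s(u)$. If $\gamma_{s'}(u)\ge x$, the first event implies $Z_s\le x\le Z_{s'}$. Otherwise, the second implies $Z_{s'}\le x\le Z_s$. In either case, $|Z_s-x|\le b_k$ or $|Z_{s'}-Z_s|>b_k$ on that event. Lemma 3 gives $\chi(u)\le|I_k(u,s)|+e^{-L^4/3}$. Since $e^{-L^4/3}\le\delta^2\le v(A,T)$,
$$\mathbb E|F_A(U_{s'})-F_A(U_s)|=2\int_A\chi(u)\,du\le4v(A,T). \tag{8}$$

Now choose a window $W$ uniformly at random, independently of $U$. Let $F$ be the sum of $F_A$ over the strips for which $A\times W$ is good. For $s\in W$, let $F_s$ be the sum over those of these strips for which $s$ lies in a quiet slab. The increment $\Delta F$ of $F(U)$ across $W$ is the sum of the active increments in (8) and
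$$\Xi=\sum_{s\in W}[F_s(U_{s+1})-F_s(U_s)].$$

Suppose that a cell of time $s$ meets a strip that is quiet at $s$ in length $a$. Then $a^2\le v<\delta^2$. As $\delta<\mu$, the cell cannot contain such a strip, so it meets at most two of them. Thus $F_s$ varies by at most $2\delta$ on each cell. Lemma 5 and (4), averaged over the $1/\eta$ windows, give $\mathbb E\,\Xi^2\le C\eta\delta L^6=C\eta^2/L^2$. Consequently,
$$\mathbb E|\Delta F|\le4\eta V_w+C\eta/L. \tag{9}$$

*Step 5: Bounding displacement from below.* Let $\Delta$ be the increment of $U$ across $W$. Lemma 5 gives $H_d(\Delta)\ge-M_w$, because conditioning reduces entropy.

Let $\Gamma$ be the event that $U$ begins the window in a good tile, at distance at least $L^4\eta$ from the ends of its strip. Then $\mathbb P(\Gamma)\ge1-3/L$, and $|\Delta F|\ge\min(|\Delta|,L^4\eta)$ on $\Gamma$. By (6) and (9), $\mathbb E|\Delta F|\le L^3\eta$. Markov's inequality now shows that $\Gamma'=\Gamma\cap\{|\Delta|\le L^4\eta\}$ has probability at least $1-4/L$.

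A real variable with mean absolute value $y$ has differential entropy at most $\log(2ey)$. Condition on the indicator of $\Gamma'$, which costs at most $\log2$, and use $|\Delta|\le1$. We obtain
$$-M_w\le C+\mathbb P(\Gamma')\log\mathbb E\big[|\Delta|\,\big|\,\Gamma'\big].$$
Lemma 3 gives $0\le M_w\le CL$, so dividing by $\mathbb P(\Gamma')$ changes $M_w$ by $O(1)$. Therefore
$$\mathbb E|\Delta F|\ge\mathbb E[|\Delta|;\Gamma']\ge ce^{-M_w}.$$
By (9), $V_w\ge ce^{-M_w}/\eta-C/L$. Substitution in (7) completes the proof. ∎

### C. Proof of Theorem 2

It remains to find a walk for which $M_w\le\log(R/w)+C$ on average for many pairs $(R,w)$. We do so by restarting a longer walk at a random time.

Put $m=r\lfloor\sqrt N\rfloor$, and start $Z$ at node $n$ in slot $4m$. Let $\tau$ be independent and uniform on $\{m+1,\dots,2m\}$. Given $(\tau,Z_\tau)$, the continuation of $Z$ is a backward walk of the same filter. By Lemma 3, it is interior except with probability $e^{-L^4/3}$.

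For $0\le\ell\le N^{1/4}$ with $\ell r$ an integer, define
$$f(\ell)=\frac1m\sum_{s=m+1}^{2m}H(Z_s\mid Z_{s-\ell r}).$$
The Markov property makes $f$ nondecreasing. Each term is $O(L)$ by Lemma 3. Hence shifting the range of summation by at most $rN^{1/4}$ changes $f$ by $o(1)$.

We claim that, for integers $1\le w\le N^{1/4}$,
$$|f(w)-\log w|\le3\log L+C. \tag{10}$$
The upper bound is Lemma 3. For an interior walk, $H(p)\ge-\log\|p\|^2$, Jensen's inequality and (4) give
$$\frac1{wr}\sum_{s<wr}H(p_s)\ge\log\frac w{CL^3}.$$
Apply this to the restarted walk and average over $(\tau,Z_\tau)$. By monotonicity and the shift estimate, the left side averages to at most $f(w)+o(1)$. This proves (10).

The interval $[N^{1/8},N^{1/4}]$ contains at least $cL$ powers of two. By (10), at least $cL/\log L$ of them form a set on which $f(w)-\log w$ varies by at most 1. Form $\mathcal W$ by keeping every $\lceil30\log_2L\rceil$-th member of the lowest third of this set. Then $|\mathcal W|\ge cL/(\log L)^2$. Let $2R$ range over the highest third. The middle third ensures that $R/w\ge L^{30}$.

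Consider a window of the restarted walk that begins at age $a$, measured in rounds. By the Markov property and the shift estimate, its expected mutual information is $f(a+w)-f(w)+o(1)$. Thus
$$\mathbb EM_w\le f(2R)-f(w)+o(1)\le\log(R/w)+2.$$
As $M_w\ge0$, conditioning on an interior restart increases this bound by only $o(1)$. Under that conditioning, Jensen's inequality gives $\mathbb E[(R/w)e^{-M_w}]\ge e^{-3}$.

The intervals $T_R$ are disjoint. Sum Proposition 6 over $R$, take expectations and apply (4):
$$C\Big(1+\frac D{\theta\sigma^2}\Big)\ge c\cdot\frac L{\log L}\cdot\frac L{(\log L)^2}\cdot\frac L{\log L}.\qquad∎$$

*Remark 2 (Other schedules).* The proof uses only that the links measured in each slot form a matching. Theorem 2 therefore holds for every such schedule fixed in advance. This is the primary interference model of [1].

## V. A Periodic Filter with Matching Exponent

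**Theorem 7 (Achievability).** *There is an endpoint filter with periodic gains in $[0,1]$ for which $D\le C\theta\sigma^2\log^3N$.*

We first design an ideal backward walk on $\mathbb Z$, and then implement it with small gains.

### A. The ideal schedule

A *move* uses links of one parity. On each, one endpoint sends a prescribed fraction of its mass to the other. The *cost* of a sequence of moves is the sum of $\|p\|_\infty$ taken before each move. For probability vectors, it bounds the corresponding sum of $\|p\|^2$.

Let $K=\lceil\log_2(N+1)\rceil$. Partition $\mathbb Z$ into nested blocks of sizes $2,4,\dots,2^K$, with $n$ the right end of a largest block. Let $\kappa$ be the power of two in $[K,2K)$, and put
$$Y=\{\kappa2^a:a\ge0\}\cup\{\kappa^2a:a\ge1\},$$
where $a$ ranges over integers.

Label a block of size $B=2^j$ by $1,\dots,B$. A *wall* at $m$ divides it into the *chambers* $[1,m]$ and $[m+1,B]$. A *step* from $m\ge2$ to $m-1$ is defined by the following leftward transfers, stated for a uniform unit mass in each nonempty chamber:

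- Node $x\le m$ sends $\dfrac{x-1}{m(m-1)}$.
- With $k=B-m$ and $1\le x\le k$, node $B-x+1$ sends $\dfrac{x}{k(k+1)}$.

No node sends more than it initially holds. We realize these amounts as fractions in two moves, the first of which uses the parity of $(m-1,m)$. Node $m$ is then emptied before it receives anything. Thus a step preserves the mass of each chamber, and a uniform chamber remains uniform. Rightward steps are mirror images.

Put $d(m)=\min(m,B-m)$. For $i\ge1$, call $m$ an *$i$-stop* if $d(m)/2^i\in Y$. An $i$-stop is a multiple of $2^i$. It is also a stop of every lower order, since $Y$ is closed under doubling.

The program $S_j$ acts on all blocks of size $2^j$ simultaneously. In $S_1$, node 2 sends everything to node 1, which then returns half. For $j\ge2$, the program is:

1. Step the wall from $B$ down to $1$, and then up to $B/2$.
2. Reset the wall to $B/4$, without moving any mass.
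3. Step it up to $B-1$, and then down to $B/2$.

After every step that arrives at a stop, run $S_1,S_2,\dots,S_i$ in this order, where $i$ is the highest order of that stop. We call these runs *interruptions*. Their orders are at most $j^*=j-1-\log_2\kappa$. If $j^*\ge1$, then $S_j$ ends with a run of $S_{j^*}$.

The sweeps average a whole block by squeezing it through one node. The interruptions spread the mass of walks that start during a sweep.

**Lemma 8 (Cost from an arbitrary start).** *For $j\le K$, a complete run of $S_j$ replaces a vector by its averages over blocks of size $2^j$. For any probability vector and any starting move of $S_K$, the rest of the run costs $O(K^3)$. A run of $S_K$ has $O(K2^K)$ moves.*

The proof is given in Appendix B.

### B. Implementation and proof of Theorem 7

A gain near 1 would inject variance near $\sigma^2$, so each move must be carried out gradually. Put $\lambda=10L\le r$, and define
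$$a_0=1,\qquad a_{k+1}=a_k-\min(1,\lambda a_k)/r.$$
Then $0\le a_r\le1/\lambda$, and so $a_{2r}\le e^{-\lambda}=N^{-10}$.

Allot $4r$ slots to each move, so that each of its links is measured $2r$ times. For a prescribed fraction $f$, give the sender the successive gains
$$\frac{f(a_k-a_{k+1})}{1-f+fa_k}\le\frac\lambda r,\qquad 0\le k<2r.$$
All other gains are zero. The $k$-th transfer is the fraction $f(a_k-a_{k+1})\le1/r$ of the sender's initial mass. The total fraction is within $N^{-10}$ of $f$. A complete move from $p$ therefore has energy at most $C\|p\|^2$. An initial partial move from a probability vector has energy at most $C\lambda^2$.

Repeat $S_K$ periodically in backward time. Retain only the gains of nodes $1,\dots,n$, and note that the link $(n,n+1)$ is never used. This absorbs the walk at node 0, which can only decrease its mass at each positive node.

A run has $O(NL)$ moves. From any move boundary, the implemented and ideal walks on $\mathbb Z$ can therefore be coupled to agree until the end of the run, except with probability $N^{-8}$. By Lemma 8, any partial or complete run entered with unabsorbed mass $M$ has energy at most $CM^2L^3$.

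If $N=n$, the first sweep of the ideal program carries all mass to node $n-2^K+1\le0$. Each complete implemented run then absorbs all but a fraction $N^{-8}$ of the remaining mass.

If $N=\lfloor1/\theta\rfloor$, a complete run takes at least $2^Kr\ge\theta^{-2}$ slots. Over it, the discount $\rho^{2s}$ is multiplied by at most $e^{-c}$.

In both cases the contributions of successive runs to (3) decay geometrically, and their sum is $O(\theta\sigma^2L^3)$. ∎

*Remark 3 (Protocol considerations).* The gains are determined by the parameters, the node index and a slot counter. No covariances need to be stored or exchanged. The constants have not been optimized, and we make no claim for small networks.

## VI. Comparison with the Kalman Filter and MBCSP

**Theorem 9 (Centralized benchmark).** *The Kalman filter has $D\asymp\theta\sigma^2\log N$.*

*Proof.* The Kalman filter minimizes (3) over all flows.

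For the upper bound, grow an interval from $\{i\}$ to $N+1$ nodes of the line, one node at a time, keeping the mass uniform. At size $m$, this requires transfers of at most $1/m$ on at most $m$ links. Spread evenly over $2r$ slots, they have energy $O(1/m)$. The total is $O(L)$. If $N=n$, shrink the interval to $\{0\}$ in the same way. Otherwise leave the mass at rest, at discounted energy at most $\theta/((N+1)(1-\rho^2))=O(1)$.

For the lower bound, take $i=n$ and $t>Nr$. Put $d=1+n-x+\theta s$ and $\Phi_s(x)=\max(0,\log(N/d))$, which vanishes at node 0. Then
$$L=\sum_s\big[(p_s-p_{s+1})\cdot\Phi_s+p_{s+1}\cdot(\Phi_s-\Phi_{s+1})\big].$$
The differences of $\Phi$ are at most $1/d$ in space and $\theta/d$ in time. Also $\sum_{d<N}\theta/d^2\le CL$, where the sum is over $(x,s)$. By Cauchy–Schwarz, the slots $s<N/\theta$ carry energy at least $cL$. On these slots $\rho^{2s}\ge c$. ∎

**Theorem 10 (Loss of the one-step rule).** *If $n\ge3/(\alpha h)$, the gains (2) give $D\ge ch^{1/4}\asymp\theta\sigma^2\sqrt N$.*

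*Proof.* Put $T=\lceil1/(\alpha h)\rceil$. By induction, after slot $t$ the errors at nodes $t<x\le n-t$ coincide with those of the same filter on $\mathbb Z$ without a reference. Since $n\ge2T+1$, it suffices to bound that filter at slot $T$.

Reflections about link midpoints preserve the schedule and act transitively on $\mathbb Z$. Hence all nodes have the same variance and the same gain $g(t)\in[0,1/2)$. By (1) and (2), a measurement lowers this variance by at least $g(t)^2\sigma^2$. Between slots it rises by at most $q$. Therefore $\sum_{t\le T}g(t)^2\le\theta^2T$, and so $\sum_{t\le T}g(t)\le\theta T$.

Write $\beta_s=g(T-s)$. The direction available to the backward walk is retained after a jump and reversed otherwise. Its increments $\zeta_s$ thus satisfy
$$\mathbb E\zeta_s^2=\beta_s,\qquad |\mathbb E\zeta_s\zeta_{s'}|=\beta_s\beta_{s'}\prod_{s<k<s'}(1-2\beta_k)\quad(s<s').$$
The sum of the latter over $s'$ telescopes to at most $\beta_s/2$. Hence $\mathbb E(Z_s-Z_0)^2\le2\theta T$ for $s\le T$. The inequalities of Chebyshev and Cauchy–Schwarz give $\|p_s\|^2\ge c/\sqrt{\theta T}$. By (3), with no node excluded, the variance is at least $cqT/\sqrt{\theta T}\asymp h^{1/4}$. ∎

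## VII. Conclusion

On a line with alternating measurements, the best endpoint filter with nonnegative, data-independent gains has worst-case variance $\theta\sigma^2(\log N)^{3+o(1)}$. It loses a factor $(\log N)^{2+o(1)}$ to the Kalman filter, whereas the gains of MBCSP lose a polynomial factor on long lines.

Our two main bounds differ by a factor $(\log\log N)^4$. For gains of arbitrary sign, we have shown only that the optimum lies between the orders $\log N$ and $\log^3N$. Theorem 2 also leaves open the variance averaged over nodes and time.

## Appendix A: Proofs of Lemmas 3–5

**Proof of Lemma 3.** By (1), a measurement changes $P_{ii}$ by at least $g_i^2\sigma^2-4g_iD$. Between slots $P_{ii}$ does not decrease, because $D\le\epsilon^2/(2\alpha)$.

Take at most $m=\lfloor1/(20\theta L^3)\rfloor$ consecutive slots, and let $a$ be the sum of one node's gains over them. Summing the variance changes gives $\sigma^2\sum g_i^2\le D(1+4a)$. Hence
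$$a^2\le m\sum g_i^2\le(1+4a)/20,$$
which forces $a\le1/2$. Since $m\ge1$ and $r/m\le CL^3$, the assertions about gains follow.

To travel $k$ nodes in a given direction during these slots, the walk must jump from $k$ specified nodes in order. A union bound over the jump times bounds this probability by $2^{-k}$. Splitting $[s,s')$ into at most $CL^3\ell$ such intervals gives
$$\mathbb E\,e^{|Z_{s'}-Z_s|/2}\le e^{CL^3\ell}.$$
Markov's inequality gives the tail bound, and Jensen's gives $\mathbb E|Z_{s'}-Z_s|\le CL^3\ell$. Finally, an integer variable with mean absolute value at most $y$, where $y\ge1$, has entropy at most $\log y+C$. ∎

**Proof of Lemma 4.** Put $d(x,s)=b+|x-x_0|+\theta|s-s_0|$. Follow a level $u\in I$ from $s_0$ toward the farther end of $T$. Along it, $d$ starts at no more than $2b$ and reaches $\ell/2$. Each slot increases $\log d$ by at most $(\theta+\mathbf 1\{u\text{ changes node}\})/d$.

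Let $a(x,s)$ be the measure of the levels of $I$ located at $(x,s)$. Let $a'(x,s)$ be the measure of those among them that change node in the next slot in the chosen direction. Integration over $I$ gives
$$|I|\log\frac\ell{4b}\le\sum\frac{\theta a+a'}d\le\Big(\sum\big(\theta a^2+\theta^{-1}a'^2\big)\Big)^{1/2}\Big(\sum\frac{2\theta}{d^2}\Big)^{1/2}.$$
The sums run over the points with $d<\ell/2$, from $s_0$ up to but excluding that end of $T$.

The first sum on the right is at most $\mathcal E(I\times T)$. The second is at most $C\log(\ell/b)$, since $O(k/\theta)$ points have $k\le d<k+1$. As $\ell/b\ge8$, the result follows. ∎

**Proof of Lemma 5.** Split each slot into two substeps. On a measured link $(x,x+1)$, first send the fraction $g_x/(1-g_{x+1})\le2g_x$ to the right. Then send the fraction $g_{x+1}$ to the left. The composition is the transition of $Z$.

In a substep, the receiving cell $A$ gains an adjacent interval $B$ from the sender. Starting from a uniform $U_0$, update $U$ as follows:

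- From $B$, jump to a uniform point of $A\cup B$.
- From $A$, jump to a uniform point of $B$ with probability $|B|/|A\cup B|$.
- In all other cases, stay.

In the first slot of each round, precede these substeps by resampling $U$ uniformly in its cell.

A uniform point of $A$, or of $B$, becomes a uniform point of $A\cup B$. By induction, $U$ is uniform in its cell given the history of nodes, and that history has the law of $Z$. If $s$ starts a round, the conditional density of $U_{s'}$ given $U_s$ is therefore $\mathbb P(Z_{s'}=y\mid Z_s)/p_{s'}(y)$ on the cell of $y$. This proves part 1.

Every substep has a symmetric kernel $\Pi$ with $0\le\Pi\le\mathrm{Id}$ on $L^2[0,1)$. Indeed, resampling is an orthogonal projection, and for $F$ supported on $A\cup B$,
$$|A\cup B|\,\langle F,\Pi F\rangle=|A|\int_AF^2+2\int_AF\int_BF+\Big(\int_BF\Big)^2\ge\Big(\int_{A\cup B}F\Big)^2.$$
For a substep $U\to U'$, put $\psi=(\mathrm{Id}+\Pi)^{-1}F$. Then
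$$F(U')-F(U)=[\psi(U')-\Pi\psi(U)]-[\psi(U)-\Pi\psi(U')].$$
Over successive substeps, the first brackets are forward martingale differences and the second are backward martingale differences. Each has second moment
$$\langle F,(\mathrm{Id}-\Pi)(\mathrm{Id}+\Pi)^{-1}F\rangle\le\langle F,(\mathrm{Id}-\Pi)F\rangle=\tfrac12\mathbb E(F(U')-F(U))^2.$$
Thus the left side of part 2 is at most twice the sum of the mean squared increments of all substeps.

A resampling contributes at most $2\delta\|p_s\|^2$ to that sum. On a link whose endpoints have total mass $M$, a jump has probability at most $C(g_x+g_{x+1})M$ and changes $F_s$ by at most $\min(M,4\delta)$. It contributes at most $C\delta(g_x+g_{x+1})M^2$. By Lemma 3, one round contributes at most $C\delta L^3\sum_x\max_sp_s(x)^2$.

Within a round, $p_s(x)$ differs from its time average by at most the total absolute flow through the two links at $x$. Cauchy–Schwarz gives
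$$\max_sp_s(x)^2\le C\sum_s\Big(\theta p_s(x)^2+\theta^{-1}\sum_{e\ni x}J_s(e)^2\Big).$$
Summing over nodes and rounds proves part 2. ∎

## Appendix B: Proof of Lemma 8

The *items* of $S_j$ are its own steps and interruptions, with $S_1$ counted as a single step. A *checkpoint* is a boundary of an item. Moves preserve pointwise inequalities between vectors.

*1) Averaging.* We use induction on $j$, the case $j=1$ being clear. An interruption averages blocks that lie within single chambers. Like a step, it therefore preserves chamber masses and keeps a uniform chamber uniform.

The first sweep collects all mass at node 1, and the second spreads it uniformly over $[1,B/2]$. After the reset, each chamber holds half of the mass and the left chamber is uniform. With the wall at $B-1$, the right chamber is a single node and is uniform too. The final sweep equalizes their sizes.

*2) The all-ones vector.* Let $Q_j$ be the largest cost of finishing $S_j$ from a checkpoint, starting with the all-ones vector. Put
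$$\omega(d)=1+\sum_{i\ge1:\ d/2^i\in Y}Q_i,\qquad \Sigma_j=\sum_{d=1}^{2^{j-1}}\frac{\omega(d)}d .$$
Suppose that a vector is constant on each chamber and bounded by $\nu$. Then the interruptions at position $m$ and the next step cost at most $3\nu\,\omega(d(m))$. The first step, from $m=B$, costs at most $3\nu$.

For the all-ones start, conservation of mass gives $\nu\le B/d(m)$. At the reset the vector is at most 2, and we replace it by the constant 2. Each value of $d$ is visited $O(1)$ times, so $Q_j\le C2^j\Sigma_j$.

Since $\sum_{y\in Y,\,y\le2^K}1/y\le2/\kappa+(1+K)/\kappa^2\le4/\kappa$, we have
$$\Sigma_j\le K+\frac4\kappa\sum_{i<j}2^{-i}Q_i\le K+\frac C\kappa\sum_{i<j}\Sigma_i .$$
As $j\le K\le\kappa$, iteration gives
$$\Sigma_j\le K(1+C/\kappa)^j\le CK,\qquad Q_j\le CK2^j. \tag{11}$$
Each move costs at least 1 from the all-ones start, so (11) also bounds the number of moves.

*3) Starting at a checkpoint.* We claim that, for a constant $C_1$ and $0\le i<j$, a probability vector with $\|p\|_\infty\le2^{-i}$ finishes $S_j$ from any checkpoint at cost at most
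$$C_1\kappa^2(j-i). \tag{12}$$
We use induction on $j$ and, for fixed $j$, downward induction on $i$.

If $i+1\ge j^*$, then $2^{j-i}\le4\kappa$, and (11) bounds the cost by $C\kappa K$. Assume now that $i+1<j^*$, so that $B/4$ and $B/2$ are $(i+1)$-stops.

Suppose that the next item is $S_k$ with $k>i$. By induction it costs at most $C_1\kappa^2(k-i)$, and it leaves $\|p\|_\infty\le2^{-k}$. The remainder costs at most $C_1\kappa^2(j-k)$, which gives (12).

Otherwise, if any item remains, follow $S_j$ to the end of its next interruption of order $i+1$. One exists because the final position $B/2$ is an $(i+1)$-stop. Interruptions run in increasing order, so none of higher order occurs in this stretch. The reset can occur only at its very beginning. Dominate $p$ by the constant $2^{-i}$. There are two cases.

- *The wall stays between consecutive $(i+1)$-stops.* These are at most $2^{i+1}\kappa^2$ apart, and chamber sizes change by a factor of at most 2. Hence $\nu\le2^{1-i}$. Strictly between these stops, $d$ is never a power of two. Every $k$-stop there thus has $d$ divisible by $2^k\kappa^2$, and there are at most $2^{i+2-k}$ of them. Including the endpoints, the cost is at most
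$$C2^{-i}\Big(2^i\kappa^2+\sum_{k\le i+1}2^{i-k}Q_k\Big)\le C(\kappa^2+K^2).$$
- *The wall stays within $d_0=2^{i+1}\kappa$ of one end.* Then $\nu\le2^{1-i}d_0/d$, and each position is visited at most twice. The cost is at most $C2^{-i}d_0\Sigma_j\le C\kappa K$.

In either case, the stretch costs at most $C_1\kappa^2$ if $C_1$ is large enough. It leaves $\|p\|_\infty\le2^{-i-1}$, and downward induction proves (12).

*4) Starting anywhere.* We show by induction on $j$ that, from any move of $S_j$ and any probability vector, there is $0\le i\le j$ with
$$\text{remaining cost}\le1+C_1\kappa^2(i+j),\qquad \|p_{\rm end}\|_\infty\le2^{-i}.$$
If the start is not inside an interruption, a checkpoint is at most one move away. Then (12) gives the assertion with $i=0$.

Otherwise the start is inside an interruption $S_k$ with $k\le j^*$. Let $i'$ be the exponent supplied by induction for that run. If it is the last item of $S_j$, take $i=i'$. If not, (12) bounds the total cost by
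$$1+C_1\kappa^2(i'+k)+C_1\kappa^2(j-i')=1+C_1\kappa^2(k+j).$$
In this case the last item $S_{j^*}$ is run completely, so $i=j^*$ works.

Taking $j=K$ gives a cost of at most $1+2C_1\kappa^2K=O(K^3)$. ∎
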